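# Minimax Rates for Contrastive Functional Principal Components under Unknown Group-Specific Sampling Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) extracts variation that is present in a foreground group of curves and absent from a background group. We determine how accurately this can be done when the groups are sampled on different, unknown schedules. Each group has $N$ curves on $[0,1]^d$. Each curve is measured with noise at $n\ge2$ independent random times, drawn from a group-specific density that is only assumed to be bounded above and below. The shared variation is mean-square Hölder of order $h\le1$. The finitely many foreground-specific components have separated variances and smoothness $\beta\ge h+d/2$. For conditionally centered, uncorrelated errors and bounded fourth moments, the minimax $L^2$ error is of order
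$$N^{-1/2}+(Nn)^{-\frac{\beta}{2\beta+d}}+(Nn)^{-\frac{2}{2+d/\beta+d/h}},$$
uniformly from sparse to dense sampling and without logarithmic factors. The last term is the cost of mismatched schedules. It dominates the second term exactly when $h<d\beta/(2\beta+d)$, and then moves the sparse-to-dense boundary. The optimal estimator matches single visits across groups and balances the matches with a pilot estimate of the background covariance.

## Introduction

Zhang and Li (2025) introduced CFPCA as a functional version of contrastive PCA (Abid et al. 2018). In their model the foreground covariance is the background covariance plus a finite-rank term, whose eigenfunctions are the target. Their analysis uses a grid common to both groups, on which the shared covariance cancels entry by entry. They suggest interpolation for dense irregular data and leave sparse, irregular sampling open.

This extension raises a difficulty that ordinary functional PCA does not have. Cases and controls are often seen on different schedules, so no entries are available to cancel. If the shared process fluctuates rapidly, a difference between schedules can imitate a smooth foreground-specific component. We ask when the background can still be removed, and at what cost.

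For one sample, the effect of discrete observation is well understood (Yao, Müller, and Wang 2005; Hall, Müller, and Wang 2006; Cai and Yuan 2011; Zhang and Wang 2016). Yan and Yao (2026) obtain minimax rates for eigenfunctions from sparse to dense sampling under a uniform design. For a fixed eigenfunction of smoothness $\beta$, their rate is $N^{-1/2}+(Nn)^{-\beta/(2\beta+d)}$. Wilk and Holzmann (2026) study the difference of two mean functions when one sample is observed more densely than the other.

The closest results concern treatment effects. Gao and Han (2020) estimate a $\beta$-smooth difference of two $h$-smooth regression functions under unknown designs. For $h\le\beta\le1$ they find the exponent $2/(2+d/\beta+d/h)$, up to logarithms. Related theory is developed by Kennedy et al. (2024), Liu and Neykov (2026), and Hou and Li (2026). These results do not settle our problem. A covariance is observed through products at two times, so matching a product means matching both times, which replaces $d$ by $2d$. Products from one curve are also dependent.

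We show that the rate in dimension $d$ is nevertheless attainable, with all $Nn$ visits counting toward the sample size until the error reaches $N^{-1/2}$. We also show that it cannot be improved. Both statements hold for $h\le1$ and $\beta\ge h+d/2$, under assumptions (A1)–(A4) below. The main idea is to match only one of the two times closely. The bias from the other time is then a product of two imbalances, measured in the norm induced by the background covariance. We estimate that norm and make one imbalance small in it.

The Method section gives the model and the estimator. The Theory section states the bounds, and the Examples section evaluates them. The Discussion lists limitations. All proofs are in the Appendix.

## Method

Let $I=[0,1]^d$. Points of $I$ are called times, although $d\ge2$ covers spatial data. There are $2N$ independent subjects, identically distributed within each group, with curves
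$$x_i(t)=\sum_{l=1}^La_{il}w_l(t)+z_i(t),\qquad y_i(t)=z_i'(t),\qquad i=1,\dots,N.\tag{1}$$
For each foreground subject we observe times $T_{ij}$ and values $X_{ij}=x_i(T_{ij})+\epsilon_{ij}$, $j=1,\dots,n$. Background values $Y_{ij}$ are defined in the same way at their own times. Fix $0<h\le1$, $\beta\ge h+d/2$ and $B\ge1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1)** The $w_l$ are orthonormal, with Hölder norms $\|w_l\|_{C^\beta}\le B$. The scores are centered and uncorrelated with each other and with $z_i$. Their variances satisfy $\lambda_l-\lambda_{l+1}\ge1/B$, where $\lambda_{L+1}=0$.

**(A2)** The processes $z_i,z_i'$ are centered, have the same covariance $c$, and satisfy $\mathbb E|z(s)-z(t)|^2\le B|s-t|^{2h}$.

**(A3)** The times are independent of each other and of the curves. They have unknown densities $f$ in the foreground and $g$ in the background, with values in $[1/B,B]$.

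**(A4)** Given a subject's curve and times, its errors are centered and uncorrelated. Given the times, every observed value has fourth moment at most $B$.

The $w_l$ need not be orthogonal to the background, whose rank may be infinite. They are the leading eigenfunctions of
$$\Delta=c_x-c=\sum_{l}\lambda_l\,w_l\otimes w_l,$$
where $c_x$ is the foreground covariance. This is the CFPCA operator at the default contrast $\alpha=1$.

We write $\|\cdot\|$ for the $L^2$ norm and identify kernels with operators and bilinear forms. A function is also regarded as a signed measure. For a kernel $k$, put $k(\mu,\mu')=\iint k\,d\mu\,d\mu'$. If $k$ is positive semidefinite, put $\|\mu\|_k^2=k(\mu,\mu)$.

**Splitting and resolutions.** Divide each group into pilot, auxiliary and estimation batches of $N_0=\lfloor N/3\rfloor$ subjects. Divide each subject's visits at random into two halves of size $n_0=\lfloor n/2\rfloor$. Let $X_i[a]$ and $X_i'[a]$ be the averages of $a(T_{ij})X_{ij}$ over the first and second halves, and define $Y_i[a],Y_i'[a]$ likewise. Set
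$$m=N_0n_0,\qquad \varrho=\max\Big\{m^{-\frac{\beta}{2\beta+d}},\,m^{-\frac2{2+d/\beta+d/h}}\Big\},\qquad \nu=\varrho^{-2-d/\beta}\le m.$$
We use five regular dyadic partitions of $I$. Their numbers of cells, each rounded up to a power of $2^d$, are
$$J\asymp\varrho^{-d/\beta},\quad J'\asymp\sqrt J,\quad K_1\asymp m^2/\nu,\quad K_2\asymp m/\log^2m,\quad K_3\asymp m^{d/(d+4h)}.$$
Let $V\supset V'$ be the piecewise polynomials of degree less than $\beta$ on the $J$-cells and the $J'$-cells. Let $\Pi,\Pi'$ be the projections onto them. Let $\mathcal E$ be an orthonormal basis of $V$ whose elements are each supported on one cell.

**Stratification.** Let $P$ denote averaging over the $K_2$-cells. Each auxiliary batch provides two lists of $m$ times, one from each half. Keep a Poisson$(m/2)$ number of times from a list, and on each $K_2$-cell $Q$ set
$$\omega=\frac{m}{2K_2\,(1+\text{number of kept times in }Q)}.$$
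This gives independent inverse-density weights $\omega_x,\omega_x',\omega_y,\omega_y'$. Using the estimation batch, define for $\phi,\psi\in V$
$$A_x(\phi,\psi)=\frac1{N_0}\sum_iX_i[\omega_x'P\phi]\;X_i'[\omega_xP\psi],$$
and define $A_y$ likewise. Using separate samples for separate weights follows Newey and Robins (2018).

**Matching.** List the $m$ first-half times of each estimation batch in random order, and keep an initial segment of Poisson$(m/2)$ length. A $K_1$-cell $q$ is *matched* if it contains kept times from both groups. In that case let $s_q,s_q'$ be the first foreground and background times in it. Let $X_q,Y_q$ be the corresponding values and $i(q),i'(q)$ the subjects. There are about $\nu$ matched cells. Given weights $u_q$, define
$$\mu_\phi=\frac1\nu\sum_qu_q\phi(s_q)\delta_{s_q},\qquad \mu_\phi'=\frac1\nu\sum_qu_q\phi(s_q)\delta_{s_q'},$$
$$D_x(\phi,\psi)=\frac1\nu\sum_qu_q\phi(s_q)X_q\,X'_{i(q)}[\omega_xP\psi],\qquad D_y(\phi,\psi)=\frac1\nu\sum_qu_q\phi(s_q)Y_q\,Y'_{i'(q)}[\omega_yP\psi].$$
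Here $\delta_s$ is a point mass, and sums over $q$ run over matched cells.

**Pilot covariance.** For a background pilot subject, let $H_i,H_i'$ equal $K_3Y_i[1_Q]$ and $K_3Y_i'[1_Q]$ on each $K_3$-cell $Q$. Let $\hat g$ be the histogram of that batch's first-half times on these cells. With $\Omega=1+K_3/n_0$, set
$$\tilde c(s,t)=\frac1{N_0\,\hat g(s)\hat g(t)}\sum_iH_i(s)H_i'(t)\,1\big\{\|H_i\|\|H_i'\|\le\sqrt{N_0\Omega}\big\},$$
or $\tilde c=0$ if $\hat g$ vanishes somewhere. Truncation handles heavy tails, in the spirit of Minsker (2018). Among positive semidefinite step kernels on these cells with diagonal at most $B$, let $\hat c$ be one nearest to $\tilde c$ in operator norm.

**Balancing.** Let $k_0$ be the reproducing kernel of the Sobolev space on $I$ of order $(\beta+d/2)/2$. This kernel is bounded, and $C^\beta$ embeds continuously in its space. Choose $u_q\in[0,C_0]$ to minimize
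$$\mathcal J=\sum_{e\in\mathcal E}\|\mu_e-e\|^2_{\hat c+k_0},\tag{2}$$
where $C_0=C_0(B,d)$ is specified after (6). This quadratic program is a form of kernel mean matching (Huang et al. 2007), with a kernel learned from the background curves.

**Algorithm 1: Balanced CFPCA**

1. **Input** the two samples and $h,\beta,B$.
2. Compute the inverse-density weights, the matches and $\hat c$. If any Poisson draw exceeds $m$, set $\hat\Delta=0$ and go to step 6.
3. Minimize (2).
4. Let $\tilde\Delta$ be the symmetric part of $2(D_x-D_y)-(A_x-A_y)$, extended by zero on $V^\perp$.
5. Set $\hat\Delta=\mathcal T\tilde\Delta$, where $\mathcal TA=A-(\Pi-\Pi')A(\Pi-\Pi')$.
6. **Return** the leading eigenpairs $(\hat\lambda_l,\hat w_l)$ of $\hat\Delta$, and the number $\hat L$ of eigenvalues above $1/\log N$.

Step 4 is a two-level combination of the type used by Smolyak (1963). It avoids any product in which both times must be closely matched.

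## Theory

Let $\operatorname{dist}(v,w)=\min(\|v-w\|,\|v+w\|)$ and
$$\rho=N^{-1/2}+(Nn)^{-\frac{\beta}{2\beta+d}}+(Nn)^{-\frac{2}{2+d/\beta+d/h}}.$$
Throughout, $0<h\le1$ and $\beta\ge h+d/2$. Implicit constants depend only on $d,h,\beta,B$. All statements hold for sufficiently large $N$, uniformly in $n\ge2$.

**Theorem 1.** *For every law in $\mathcal P$ and every $l\le L$, Algorithm 1 satisfies*
$$\mathbb E\big[\operatorname{dist}(\hat w_l,w_l)+|\hat\lambda_l-\lambda_l|\big]\lesssim\rho,\qquad \mathbb P(\hat L\ne L)\lesssim\rho^{1/2}\log N.$$

All three terms are necessary for estimating the components.

**Theorem 2.** *If $B$ exceeds a constant depending on $d,h,\beta$, then*
$$\inf_{\hat w}\sup_{\mathcal P}\mathbb E\operatorname{dist}(\hat w,w_1)\gtrsim\rho.$$
*This holds even with $L=1$, Gaussian curves, a score independent of the shared process, and $f$ known to be uniform. If $d/h\le6+d/\beta$, the errors can also be taken to be independent $\mathcal N(0,1)$ variables, independent of the curves.*

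For smaller $h$, the proof uses centered errors whose law depends on the curve, as (A4) permits.

**Corollary.** *For such $B$, the minimax risk over $\mathcal P$ is of order $\rho$. For bounded $n$, the background-free rate $N^{-\beta/(2\beta+d)}$ is attainable if and only if $h\ge d\beta/(2\beta+d)$. The rate $N^{-1/2}$ is attainable if and only if*
$$n\gtrsim N^{a},\qquad a=\max\Big\{\frac d{2\beta},\ \frac14\Big(\frac dh+\frac d\beta-2\Big)\Big\}.$$

The corollary follows by comparing the three terms of $\rho$. For curves and images, the next result shows that the third term comes from the mismatch between the schedules.

**Theorem 3.** *Let $d\le2$ and suppose that $f=g$, with the common density unknown. Tune with $\varrho=m^{-\beta/(2\beta+d)}$, and in step 4 use the symmetric part of $A_x-A_y$. Then Theorem 1 holds with the third term of $\rho$ deleted, even without the Hölder condition in (A2). For large $B$, this rate is minimax for $w_1$.*

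## Examples

Table 1 evaluates the theorems at $\beta=2$. The value $h=1/2$ includes Brownian motion and exponential covariances. In every row, the lower bound holds with independent Gaussian errors.

| Domain and background | Schedules | Error for bounded $n$ | Visits needed for $N^{-1/2}$ |
|---|---|---|---|
| $d=1$, any $h$ | equal | $N^{-2/5}$ | $N^{1/4}$ |
| $d=1$, $h=1/2$ | different | $N^{-2/5}$ | $N^{1/4}$ |
| $d=1$, $h=1/4$ | different | $N^{-4/13}$ | $N^{5/8}$ |
| $d=2$, any $h$ | equal | $N^{-1/3}$ | $N^{1/2}$ |
| $d=2$, $h=1/2$ | different | $N^{-2/7}$ | $N^{3/4}$ |

Table 1: Minimax errors and sampling requirements, up to constants.

A Brownian background can therefore be removed from curves at no cost in rate, even with two visits per subject. For images, the same regularity makes a difference in schedules polynomially costly.

## Discussion

Under (A1)–(A4), we have determined the optimal accuracy of contrastive components at every sampling frequency. The results also cover group sizes and visit counts that differ by bounded factors, since data can be discarded. Several questions remain.

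**Adaptation:** Algorithm 1 uses $h$, $\beta$ and $B$. We have not studied choosing them from the data.

**Other designs:** The proof of Theorem 1 uses independence between a subject's visit times. It does not give sharp rates for strongly unbalanced groups.

**Smaller models:** Theorem 1 allows orthogonality between shared and specific components, which Zhang and Li (2025) assume, but Theorem 2 does not impose it. Whether orthogonality improves the rate is open. So is the rate under independent Gaussian errors when $d/h>6+d/\beta$.

## Appendix A: Proofs of Theorems 1 and 3

### Preliminaries

Write $\ell_j=K_j^{-1/d}$ for the side lengths. The tuning gives
$$J/\nu\asymp\varrho^2,\qquad J^{-\beta/d}\lesssim\varrho,\qquad \ell_1^h\lesssim\varrho,\qquad \ell_2\lesssim\ell_3,\qquad \ell_2^h\ell_3^h\log m\lesssim\varrho.\tag{3}$$
For the last inequality, put $\kappa=h/d$. Its left side is $m^{-\kappa-\kappa/(1+4\kappa)}$ times a power of $\log m$. On the other hand, $\varrho\ge m^{-2\kappa/(1+2\kappa)}$, and $1+1/(1+4\kappa)>2/(1+2\kappa)$ by strict convexity.

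We also have $\rho\asymp N^{-1/2}+\varrho$ and
$$|\mathcal E|\lesssim J,\qquad\sum_e\|e\|_1^2\lesssim1,\qquad\sup_s\sum_ee(s)^2\lesssim J,\qquad\|w_l-\Pi w_l\|\lesssim J^{-\beta/d}.\tag{4}$$
The analogous bounds hold for $V'$.

A Poisson draw exceeds $m$ with probability exponentially small in $m$. That event is negligible because the loss is bounded on it. For the analysis, extend each list by fictitious independent times, so that the kept times form exact Poisson processes.

Put $\Theta(a)=\|a\|_1^2+\|a\|^2/n_0$. Let $b_j$ be coefficients attached to the first-half visits. Hölder's inequality and (A3)–(A4) give
$$\mathbb E\Big[\Big(\sum_jb_jX_{ij}\Big)^2X_i'[a]^2\,\Big|\,\text{first-half times}\Big]\lesssim\Big(\sum_j|b_j|\Big)^2\Theta(a),\qquad \mathbb E\big(X_i[a']X_i'[a]\big)^2\lesssim\Theta(a')\Theta(a).\tag{5}$$
The same bounds hold for $Y$.

Matches in different $K_1$-cells are independent. Writing $f(q)=\int_qf$, the points $s_q$ have intensity
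$$p(s)=(1-e^{-mf(q)/2})(1-e^{-mg(q)/2})\frac{f(s)}{f(q)}\asymp\frac{m^2}{K_1}\asymp\nu,\qquad s\in q,\tag{6}$$
since $K_1\ge m$. We choose $C_0$ so that $\nu/p\le C_0$ for all admissible $f,g$.

We use two inequalities for independent $k\times k$ matrices $Z_i$ of norm at most $R$ (Tropp 2015, Theorems 5.1.1 and 6.1.1).

- *Chernoff.* If the $Z_i$ are positive semidefinite, then $\mathbb E\|\sum Z_i\|_{\rm op}\le2\|\sum\mathbb EZ_i\|_{\rm op}+R\log k$.
- *Bernstein.* If the $Z_i$ are centered, and $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, then $\mathbb P(\|\sum Z_i\|_{\rm op}\ge t)\le2k\exp\{-t^2/(2v+2Rt/3)\}$.

Define $F_x\psi=f\,(\mathbb E\omega_x)P\psi$ and $F_y\psi=g\,(\mathbb E\omega_y)P\psi$.

**Lemma 1.** *The following hold, and likewise for the background.*

*(a) If a process $Z$ is bounded and Hölder of order $h'\le1$ in mean square, then $\mathbb E|\int Z\,(F_x\psi-\psi)|^2\lesssim\ell_2^{2h'}\|\psi\|^2$.*

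*(b) We have $\mathbb E\|\omega_xP\psi\|_1^2\lesssim\|\psi\|_1^2$ and $\mathbb E\|\omega_xP\psi\|^2\lesssim\|\psi\|^2$. For bounded deterministic $b$,*
$$\operatorname{Var}\int b\,f\,\omega_xP\psi\lesssim\|b\|_\infty^2\|\psi\|^2/m.$$

*Proof.* If $U$ is Poisson with mean $t$, then $\mathbb E(U+1)^{-1}=(1-e^{-t})/t$. Moreover,
$$\frac1{(U+1)^2}\le\frac1{(U+1)(U+2)}+\frac3{(U+1)(U+2)(U+3)},$$
so $\mathbb E(U+1)^{-2}\le t^{-2}+3t^{-3}$. The values of $\omega_x$ on the cells $Q$ are independent. They have means $(1-e^{-mf(Q)/2})/(K_2f(Q))$, bounded second moments, and variances $O(K_2/m)$. This gives (b).

On each cell, $F_x\psi$ and $\psi$ have the same integral up to the factor $1-e^{-mf(Q)/2}$, and $mf(Q)\gtrsim\log^2m$. Subtracting from $Z$ its value at the center of each cell gives (a). ∎

### The balancing step

Let $\bar z$ be the step function of $g$-weighted averages of $z$ over the $K_3$-cells, and let $\bar c$ be its covariance. By (A2), $\sup_t\mathbb E|z(t)-\bar z(t)|^2\lesssim\ell_3^{2h}$.

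**Lemma 2.** $\mathbb E\|\hat c-\bar c\|_{\rm op}\lesssim(N^{-1/2}+\ell_3^{2h})\log m$.

*Proof.* For step functions $\phi,\psi$ of unit norm, (5) gives $\mathbb E\langle H_i,\phi\rangle^2\langle H_i',\psi\rangle^2\lesssim1$. The values of $\Theta$ at the normalized cell indicators sum to $\Omega$. Hence
$$\mathbb E\langle H_i,\phi\rangle^2\|H_i'\|^2\lesssim\Omega,\qquad\mathbb E\|H_i\|^2\|H_i'\|^2\lesssim\Omega^2,$$
and the first bound also holds with the halves exchanged.

Truncation therefore occurs with probability $O(\Omega/N_0)$. By Cauchy–Schwarz, it changes $\mathbb E[H_i\otimes H_i']$ by $O(\sqrt{\Omega/N_0})$ in operator norm. By matrix Bernstein, with probability $1-O(1/m)$ the truncated average is within $O(\sqrt{\Omega/N_0}\log m)$ of
$$\mathbb E[H_i(s)H_i'(t)]=\bar g(s)\bar g(t)\bar c(s,t),$$
where $\bar g$ is the cell average of $g$.

With the same probability, scalar Bernstein gives $\|\hat g/\bar g-1\|_\infty\lesssim\sqrt{K_3\log m/m}$. On these events, $\|\tilde c-\bar c\|_{\rm op}\lesssim\sqrt{\Omega/N_0}\log m$. Since $\bar c$ is feasible in the definition of $\hat c$, we have $\|\hat c-\bar c\|_{\rm op}\le2\|\tilde c-\bar c\|_{\rm op}$. Off these events the error is at most $2B$. Finally, $\Omega/N_0=1/N_0+K_3/m$ and $K_3/m\asymp\ell_3^{4h}$. ∎

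The next lemma transfers balance from $\hat c$ to $c$. There may be far fewer matches than pilot cells, so Lemma 2 cannot be applied directly. We bound the pilot error on the random set of matches, as in the random-submatrix estimates of Rudelson and Vershynin (2007). With suprema over unit vectors $\phi\in V$, put
$$W^2=\sup_\phi\frac1\nu\sum_q\phi(s_q)^2,\qquad\mathcal I=\sup_\phi\|\mu_\phi-\phi\|_c.$$
For such $\phi$, the total variation of $\mu_\phi$ is at most $C_0WW_0$, where $W_0^2$ is the number of matches divided by $\nu$. By (6), $\mathbb EW_0^2\lesssim1$.

**Lemma 3.** *At the minimizing weights, $\mathbb EW^2\lesssim1$, $\mathbb E\mathcal J\lesssim\varrho^2$, and*
$$\mathbb E\mathcal I\lesssim\varrho+(\ell_3^h+N^{-1/4}+\nu^{-1/4})\sqrt{\log m}.$$

*Proof.* Matrix Chernoff, (4) and (6) give $\mathbb EW^2\lesssim1+J\log m/\nu\lesssim1$.

Condition on the pilot batch. The weights $u_q=\nu/p(s_q)$ are feasible. With these weights, $\mu_e$ is a sum of independent terms and has mean $e$. Thus
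$$\mathbb E\|\mu_e-e\|^2_{\hat c+k_0}\le\int\frac{e(s)^2(\hat c+k_0)(s,s)}{p(s)}\,ds\lesssim\frac1\nu.$$
Summing over $e$ shows that the minimum of (2) has expectation $O(J/\nu)=O(\varrho^2)$.

Return to the minimizing weights and let $\Gamma=\bar c-\hat c$. For a unit $\phi\in V$, linearity of $\phi\mapsto\mu_\phi$ gives $\|\mu_\phi-\phi\|_{\hat c}^2\le\mathcal J$. Replacing $z$ by $\bar z$ then gives
$$\|\mu_\phi-\phi\|_c\lesssim\ell_3^h(1+WW_0)+\mathcal J^{1/2}+|\Gamma(\mu_\phi-\phi,\mu_\phi-\phi)|^{1/2}.\tag{7}$$

Both $\bar c$ and $\hat c$ are positive semidefinite with diagonal at most $B$. We can therefore write $\Gamma(s,t)=\Psi(s)^\top S\Psi(t)$, where $\Psi(s)\in\mathbb R^{2K_3}$, $|\Psi(s)|^2\le2B$, and $S$ is diagonal with entries $\pm1$. Put
$$\Sigma=\int\Psi\Psi^\top,\qquad\tau=\frac{\log m}\nu,\qquad\Sigma_\tau=\Sigma+\tau\,\mathrm{Id}.$$
We have $\|\Sigma^{1/2}S\Sigma^{1/2}\|_{\rm op}=\|\Gamma\|_{\rm op}$ and $\|\Sigma_\tau^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\sqrt\tau$. Hence
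$$\|\Sigma_\tau^{1/2}S\Sigma_\tau^{1/2}\|_{\rm op}\lesssim\|\Gamma\|_{\rm op}+\sqrt\tau.$$

Let $\Lambda$ be the norm of $\nu^{-1}\sum_q\Sigma_\tau^{-1/2}\Psi(s_q)\Psi(s_q)^\top\Sigma_\tau^{-1/2}$. The mean of this matrix is bounded by (6), and each summand has norm at most $2B/\log m$. Matrix Chernoff gives $\mathbb E[\Lambda\mid\text{pilot}]\lesssim1$. By Cauchy–Schwarz, for all feasible weights and all unit $\phi\in V$,
$$\Big|\Sigma_\tau^{-1/2}\int\Psi\,d\mu_\phi\Big|\le C_0W\Lambda^{1/2},\qquad\Big|\Sigma_\tau^{-1/2}\int\Psi\phi\Big|\le1.$$
The last term of (7) is therefore at most a constant times
$$(\|\Gamma\|_{\rm op}+\sqrt\tau)^{1/2}(1+W\Lambda^{1/2}).$$
The second factor has bounded expectation given the pilot. Lemma 2 completes the proof. ∎

### Bias and variance

Let $\mathcal F$ contain the pilot data, the first-half estimation times and the matching. Then
$$\mathbb EA_x(\phi,\psi)=c_x(F_x\phi,F_x\psi),\qquad\mathbb E[D_x(\phi,\psi)\mid\mathcal F]=c_x(\mu_\phi,F_x\psi).$$
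The corresponding background expressions are $c(F_y\phi,F_y\psi)$ and $c(\mu_\phi',F_y\psi)$. Let $\Delta^\circ$ be the result of substituting these four expressions in step 4, and put $\Xi=\tilde\Delta-\Delta^\circ$. If the matching uses fictitious times, define $D_x,D_y$ to equal their expressions above.

**Lemma 4.** $\mathbb E\|\Delta^\circ-\Pi\Delta\Pi\|_{\rm op}\lesssim\rho$.

*Proof.* Write $c_x=c+\Delta$ and $\bar F=(F_x+F_y)/2$. The contribution of $c$ to $\Delta^\circ(\phi,\psi)$ is exactly
$$c\big(\mu_\phi-\bar F\phi,\,(F_x-F_y)\psi\big)+c\big(\mu_\phi-\mu_\phi',\,F_y\psi\big),\tag{8}$$
plus the same expression with $\phi$ and $\psi$ exchanged. For unit $\phi,\psi$, Lemma 1(a) and $|s_q-s_q'|\lesssim\ell_1$ bound (8) by a constant times
$$(\mathcal I+\ell_2^h)\ell_2^h+\ell_1^hWW_0.$$
Its expectation is $O(\rho)$ by Lemma 3, (3), and the inequality
$$\ell_2^h\sqrt{\log m}\,(N^{-1/4}+\nu^{-1/4})\le\ell_2^{2h}\log m+N^{-1/2}+\nu^{-1/2}.$$

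For the contribution of $\Delta$, define $p_l,r_l\in V$ by
$$\langle p_l,\phi\rangle=\int w_l\,d(\mu_\phi-\phi),\qquad\langle r_l,\phi\rangle=\int w_l\,(F_x\phi-\phi).$$
The choice of $k_0$ gives $\|p_l\|^2\lesssim\mathcal J$, and Lemma 1(a) gives $\|r_l\|\lesssim\ell_2^h$. This contribution differs from $\Pi\Delta\Pi$ by
$$\sum_l\lambda_l\big[p_l\otimes(\Pi w_l+r_l)+(\Pi w_l+r_l)\otimes p_l-r_l\otimes r_l\big].$$
Since $\sum_l\lambda_l\le B$, the expected norm is $O(\varrho+\ell_2^{2h})=O(\varrho)$. ∎

**Lemma 5.** *Put $\Theta_*(\phi)=\|\phi\|_1^2/N+\|\phi\|^2/\nu$. For deterministic $\phi,\psi\in V$,*
$$\mathbb E\,\Xi(\phi,\psi)^2\lesssim\Theta_*(\phi)\Theta(\psi)+\Theta_*(\psi)\Theta(\phi).$$

*Proof.* We show that $A_x$ and $D_x$ each differ from their expressions above by $O(\Theta_*(\phi)\Theta(\psi))$ in mean square. The background terms are handled identically.

Given the auxiliary weights, $A_x$ is an average of independent terms. By (5) and Lemma 1(b), its expected conditional variance is $O(\Theta(\phi)\Theta(\psi)/N)$. Its conditional mean is $c_x(f\omega_x'P\phi,f\omega_xP\psi)$. Applying Lemma 1(b) to one weight at a time bounds the variance of this mean by a constant times
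$$\big(\|\phi\|^2\|\psi\|_1^2+\|\phi\|_1^2\|\psi\|^2\big)/m.$$
Both bounds are $O(\Theta_*(\phi)\Theta(\psi))$, because $\nu\le m$.

Given $\mathcal F$ and $\omega_x$, the contributions of different subjects to $D_x$ are independent. By (5), the conditional variance is at most a constant times
$$\Theta(\omega_xP\psi)\sum_i\Big(\frac1\nu\sum_{q:\,i(q)=i}|\phi(s_q)|\Big)^2.$$
The random ordering of the visits is independent of the resulting list of times. Given the lists, two distinct matches therefore belong to the same subject with probability at most $1/N_0$. By (6),
$$\mathbb E\,\frac1{\nu^2}\sum_q\phi(s_q)^2\lesssim\frac{\|\phi\|^2}\nu,\qquad\mathbb E\Big(\frac1\nu\sum_q|\phi(s_q)|\Big)^2\lesssim\|\phi\|_1^2+\frac{\|\phi\|^2}\nu.$$
So the expected conditional variance is $O(\Theta_*(\phi)\Theta(\psi))$.

The conditional mean of $D_x$ is $c_x(\mu_\phi,f\omega_xP\psi)$. By Lemma 1(b), its expected variance given $\mathcal F$ is at most a constant times $(\|\phi\|_1^2+\|\phi\|^2/\nu)\|\psi\|^2/m$. This is also $O(\Theta_*(\phi)\Theta(\psi))$. ∎

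### Proof of Theorem 1

Write $E=\hat\Delta-\Delta=E_0+\mathcal T\Xi$, where $E_0=\mathcal T\Delta^\circ-\Delta$. The map $\mathcal T$ at most doubles operator norms. By (4),
$$\|\mathcal T(\Pi\Delta\Pi)-\Delta\|_{\rm op}\lesssim J^{-\beta/d}+J'^{-2\beta/d}\lesssim\varrho.$$
Lemma 4 thus gives $\mathbb E\|E_0\|_{\rm op}\lesssim\rho$.

For $\psi\in V$ with $\|\psi\|\le1$, sum Lemma 5 over $\phi\in\mathcal E$ to obtain
$$\mathbb E\|\Xi\psi\|^2\lesssim\Big(\frac1N+\frac J\nu\Big)+\Big(\frac1N+\frac1\nu\Big)\Big(1+\frac J{n_0}\Big)\lesssim\rho^2.$$
Taking $\psi=\Pi w_l$ and $\psi=(\Pi-\Pi')w_l$ shows that $\mathbb E\|Ew_l\|\lesssim\rho$. Summing Lemma 5 also over a cellwise orthonormal basis of $V'$ gives
$$\mathbb E\|\mathcal T\Xi\|_{\rm HS}^2\le2\,\mathbb E\|\Xi\Pi'\|_{\rm HS}^2\lesssim\frac1N+\frac{JJ'}\nu\lesssim\rho,$$
because $JJ'/\nu\asymp\varrho^{2-d/(2\beta)}\le\varrho$.

Suppose that $\|E\|_{\rm op}<1/(2B)$. By Weyl's inequality, every eigenvalue of $\hat\Delta$ other than $\hat\lambda_l$ is at distance at least $1/(2B)$ from $\lambda_l$. Since $(\hat\Delta-\lambda_l)w_l=Ew_l$, expanding $w_l$ in eigenfunctions of $\hat\Delta$ gives
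$$\operatorname{dist}(\hat w_l,w_l)+|\hat\lambda_l-\lambda_l|\lesssim\|Ew_l\|.$$
On the complementary event, the loss is at most a constant times
$$\|E\|_{\rm op}\,1\{\|E\|_{\rm op}\ge1/(2B)\}\lesssim\|E_0\|_{\rm op}+\|\mathcal T\Xi\|_{\rm HS}^2.$$
Both bounds have expectation $O(\rho)$.

For large $N$, the event $\hat L\ne L$ requires $\|E\|_{\rm op}\ge1/\log N$. Since $\mathbb E\|E\|_{\rm op}\lesssim\rho^{1/2}$, Markov's inequality finishes the proof. ∎

### Proof of Theorem 3

Now $F_x=F_y$ and $\nu=m$. The mean of $(A_x-A_y)(\phi,\psi)$ is exactly $\Delta(F_x\phi,F_x\psi)$. By Lemma 1(a), applied to the $w_l$, this form is within $O(\ell_2^{\min(\beta,1)})$ of $\Pi\Delta\Pi$. This is $O(\varrho)$, because $\min(\beta,1)/d\ge1/2>\beta/(2\beta+d)$.

The variance bounds for $A_x,A_y$ use no regularity of $z$, so the proof of Theorem 1 applies. The lower bound follows from the first two constructions in Appendix B, which have $f=g=1$. ∎

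## Appendix B: Proof of Theorem 2

Fix a nonzero smooth function supported inside $(0,1)^d$, with integral zero and absolute value at most one. Divide $I$ into $J=b^{-d}$ cubes of side $b$. Let $\zeta_k$ be the rescaled copy of this function on cube $k$. For $\sigma\in\{\pm1\}^J$, put
$$\zeta_\sigma=\sum_k\sigma_k\zeta_k,\qquad\tilde w_\sigma=1+\theta\zeta_\sigma.$$
The foreground-specific term will be $\tilde w_\sigma$ times a standard normal score, so the component is $w_\sigma=\tilde w_\sigma/\|\tilde w_\sigma\|$. Condition (A1) holds if $\theta\le\theta_0b^\beta$, where $\theta_0$ is a small constant. With Ham denoting Hamming distance,
$$\operatorname{dist}(w_\sigma,w_{\sigma'})\asymp\theta\sqrt{\mathrm{Ham}(\sigma,\sigma')/J}\ge\theta\,\mathrm{Ham}(\sigma,\sigma')/J.$$

For each $\sigma$ we construct a mixture of laws in $\mathcal P$ with component $w_\sigma$. Suppose that flipping any one sign changes the mixture by at most $1/2$ in total variation. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then gives a maximal expected Hamming error of at least $J/4$, and hence a risk $\gtrsim\theta$.

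We bound total variation by the Hellinger distance $\mathsf H$. Its square is jointly convex and subadditive over products. Revealing additional variables can only increase these distances.

**The first term.** Take $J=1$, $f=g=1$, standard normal errors, and $z=\gamma_0+\gamma_1\zeta_1$ with independent standard normal coefficients. Reveal the curves. The coefficients of $x$ on $1$ and $\zeta_1$ are jointly normal, with variances $2$ and $1+\theta^2$ and covariance $\sigma\theta$. Hence $\mathsf H^2\lesssim N\theta^2$, and we may take $\theta=\theta_0N^{-1/2}$.

**The second term.** Take $z=0$, $f=g=1$ and standard normal errors, and reveal the scores. Flipping one sign gives $\mathsf H^2\lesssim Nn\,\theta^2b^d$. We may take $b\asymp(Nn)^{-1/(2\beta+d)}$ and $\theta=\theta_0b^\beta$.

**The third term.** We correlate a rough design with a rough nuisance, an idea of Robins et al. (2009) also used by Kennedy et al. (2024). Here the laws of entire curves must also be coupled, so that the argument holds for every $n$. Choose
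$$b^{2\beta+d+\beta d/h}\asymp(Nn)^{-2},\qquad\ell=b^{\beta/h}\le b,\qquad\theta=\theta_0b^\beta.$$
Then $\theta$ has the order of the third term of $\rho$.

*Step 1: the design.* Let $\chi(t)=\prod_j\cos(\pi t_j/2)1\{|t_j|\le1\}$, so that $\sum_{q\in\mathbb Z^d}\chi(t-q)^2=1$. Draw independent fair signs $r_q$, common to all subjects, and set
$$r(t)=a_0^{-1/2}\sum_qr_q\,\chi(t/\ell-q),\qquad a_0=2^{d+2}.$$
Then $|r|\le1/2$, $\mathbb Er(t)^2=1/a_0$, and $r$ has Lipschitz constant $O(1/\ell)$. Take $f=1$ and $g\propto1+r$. The mixture is over $r$.

*Step 2: the curves.* Give each subject independent standard normal variables $\gamma_0,\dots,\gamma_J,\xi'$. Define
$$G=\sqrt2\Big(\gamma_0+\theta\sqrt J\sum_{k=1}^J\gamma_k\zeta_k\Big),\qquad\xi_\sigma=\frac1{\sqrt2}\Big(\gamma_0+J^{-1/2}\sum_{k=1}^J\sigma_k\gamma_k\Big).$$
The variable $\xi_\sigma$ is standard normal, and $\operatorname{Cov}(G(t),\xi_\sigma)=\tilde w_\sigma(t)$. Thus $Z_\sigma=G-\xi_\sigma\tilde w_\sigma$ is independent of $\xi_\sigma$. Put $v=1+a_0\theta\zeta_\sigma r$ and
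$$\begin{aligned}x&=\xi_\sigma\tilde w_\sigma+(\xi'v+Z_\sigma)=(G+\xi')+\xi'\theta\zeta_\sigma\,a_0r,\\ y&=\xi_\sigma v+Z_\sigma=G+\xi_\sigma\theta\zeta_\sigma\,(a_0r-1).\end{aligned}\tag{9}$$
For fixed $r$, this is model (1) with Gaussian curves. The score $\xi_\sigma$ is independent of the shared part $\xi'v+Z_\sigma$, which has the law of $y$.

To check (A2), note that $|v(s)-v(t)|\lesssim\theta\min(1,|s-t|/\ell)\lesssim|s-t|^h$. Since $\beta\ge h+d/2$, we also have
$$\mathbb E|Z_\sigma(s)-Z_\sigma(t)|^2\le\mathbb E|G(s)-G(t)|^2\lesssim b^{2\beta-d}\min(1,|s-t|/b)^2\lesssim|s-t|^{2h}.$$

*Step 3: the errors.* The right sides of (9) express each curve as $S+R$, where $S$ is $G+\xi'$ or $G$ and does not involve $\sigma$ or $r$. Given all latent variables and times, generate the observations independently in one of two ways.

(i) Observe $S(t)+R(t)$ plus a standard normal error.

(ii) If $|R(t)|\le1/2$, observe $S(t)$ plus a random sign with mean $R(t)$. Otherwise observe the curve without error.

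Both choices satisfy (A4).

*Step 4: conditioning.* Generate the background times from uniform proposals, accepting a proposal $t$ with probability $(1+r(t))/2$. Assign accepted proposals to subjects in order. With probability $1-o(1)$, the first $8Nn$ proposals suffice.

Reveal these proposals, their acceptance indicators, the foreground times, and every subject's $\gamma_0,\dots,\gamma_J,\xi'$. The joint law of these variables and $r$ does not depend on $\sigma$.

Let $\sigma'$ differ from $\sigma$ only at $k$, and write $R'$ for the corresponding remainder. For a given subject, put $\bar\xi=|\xi'|+|\xi_\sigma|+|\xi_{\sigma'}|$. Uniformly in $r$,
$$|R(t)|+|R'(t)|\lesssim\theta\bar\xi,\qquad|R(t)-R'(t)|\lesssim\theta\big(\bar\xi\,1\{t\in\text{cube }k\}+J^{-1/2}|\gamma_k|\big).\tag{10}$$
Since $\theta$ is polynomially small in $N$, the first bound is at most $1/2$ for all subjects with probability $1-o(1)$. We restrict to this event and to the event that the proposals suffice. Both are determined by the revealed variables.

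The foreground times and the proposals together are $9Nn$ independent uniform points. Call a visit *isolated* if no other such point is within sup-distance $2\ell$ of it. The signs $r_q$ that affect an isolated visit affect no other point. Its observation is therefore conditionally independent of all other observations.

At an isolated foreground visit, the conditional mean of $a_0r(t)$ is $0$. At an isolated background visit, it is $a_0\mathbb E[r(t)(1+r(t))]=1$. By (9), both $R(t)$ and $R'(t)$ have conditional mean zero at every isolated visit.

*Step 5: the Hellinger bound.* For the visits that are not isolated, condition further on $r$ and use convexity. Under either error law, they contribute at most a constant times $\sum\sup_r|R(t)-R'(t)|^2$ to the conditional $\mathsf H^2$. Given its position, a point has a neighbor within $2\ell$ with probability $O(Nn\ell^d)$. The Gaussian variables are independent of the design. By (10), the expected contribution is at most a constant times
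$$(Nn)^2\ell^d\theta^2/J\lesssim\theta_0^2.$$

Under (ii), an isolated observation is $S(t)$ plus a fair sign under both $\sigma$ and $\sigma'$, so it contributes nothing. The total variation is $O(\theta_0)+o(1)$, which is at most $1/2$ for small $\theta_0$. This proves the third term for every $h$.

Under (i), an isolated observation, centered at $S(t)$, has density $u\mapsto\mathbb E\exp(Ru-R^2/2)$ relative to $\mathcal N(0,1)$. Here the expectation is over the conditional law of $r$. By Jensen's inequality, this density is at least $e^{-1/8}$. Its Hermite expansion bounds the contribution of the visit to $\mathsf H^2$ by a constant times
$$\sum_{j\ge2}\frac{(\mathbb ER^j-\mathbb ER'^j)^2}{j!}\lesssim\sup_r(|R|+|R'|)^2\,\sup_r|R-R'|^2.$$
By (10), the expected sum over isolated visits is $O(Nn\,\theta^4/J)$. This is $O(\theta_0^4)$ when $2(4\beta+d)\ge2\beta+d+\beta d/h$, that is, when $d/h\le6+d/\beta$. In this range the third term therefore holds with Gaussian errors.

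The largest of the three lower bounds has the order of $\rho$. ∎
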